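# Predicting the Firing Rate of Self-Exciting Generalized Linear Models: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of computing the stationary firing rate of a single self-exciting generalized linear model with known parameters. For a smooth sigmoidal link, define the gain as the largest slope of the link times the $\ell_1$-norm of the history kernel. We show that the worst-case complexity changes exactly at gain one. At or below one, a randomized polynomial-time algorithm approximates the rate to any fixed accuracy. Under any fixed gain bound above one, with kernels of both signs allowed, distinguishing two rates separated by a constant is PSPACE-complete. For the logistic link we also treat sparse kernels, with memory $p$ and polylogarithmically many nonzero lags written in binary. The threshold is the same, and above it the problem is NEXP-hard. In that setting no deterministic polynomial-time algorithm exists, unconditionally.

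## I. Introduction

Self-exciting generalized linear models (GLMs) describe a spike train by regressing each time bin on the preceding ones. Their estimation from limited data is well studied. Kazemipour, Wu and Babadi [1] gave guarantees for sparse history kernels with long memory, and [2], [3] treat multivariate models.

The kernel is usually estimated in order to learn what the neuron does. For the linear link, [1] derives the stationary rate and a spectral formula from the kernel, and uses the latter to identify intrinsic firing frequencies. No comparable formula is known for the logistic link, which [1] also fits. This matters in practice. Gerhard, Deger and Truccolo [4] found that fitted nonlinear models can pass goodness-of-fit tests and still drift to unphysiological rates when simulated. Contraction conditions of Dobrushin or Brémaud–Massoulié type [5], [6] control the long-run behavior, but they are only sufficient. Outside their range, rates and stability are predicted by mean-field and quasi-renewal approximations [4], [7], [8].

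In this paper, we ask how far beyond contraction any efficient method can be guaranteed to work. Measured by the gain, the answer is that it cannot go beyond it at all, under standard complexity assumptions. For every sigmoidal link, predicting the rate is tractable up to and including gain one, and PSPACE-complete under any larger gain bound. For sparse logistic models with lags written in binary, it is NEXP-hard above the same threshold.

The closest earlier results concern systems with many separately programmable components. Computational transitions for equilibrium spin systems were established by Sly [9], and Galanis, Kalavasis and Kandiros [10] proved NP-hardness for Ising models just beyond the spectral threshold. Baeumer and Kresin [11] showed that stationarity is undecidable for multivariate Hawkes processes with an unbounded ReLU link. Braverman, Rojas and Schneider [12] determined the space needed to compute invariant measures of noisy maps. Joshi et al. [13] studied the power of a single noiseless threshold rule iterated from a chosen prompt.

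Our setting has one noisy unit, one time-invariant kernel and a gain arbitrarily close to critical. The stationary law also forgets the initial condition. The computation must therefore assemble itself and outlast every other pattern that the kernel supports. We know of no earlier hardness result in this setting.

Section II formulates the problem, and Section III states the results. Section IV evaluates them for common links, and Section V discusses limitations. Appendices A–C contain the proofs.

## II. Preliminaries and Problem Formulation

A *model* $(\mu,\boldsymbol\theta)$, with $\boldsymbol\theta\in\mathbb R^p$, generates bits $x_i\in\{0,1\}$ with spiking probability
$$\lambda_i=\mathbb P(x_i=1\mid x_{i-1},x_{i-2},\dots)=\phi\Big(\mu+\sum_{j=1}^p\theta_jx_{i-j}\Big).\tag{1}$$

We call $\phi:\mathbb R\to(0,1)$ *sigmoidal* if it has the following properties:

- It is smooth and $\phi'>0$.
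- For some $t_0$, we have $\phi''>0$ on $(-\infty,t_0)$, $\phi''<0$ on $(t_0,\infty)$, and $\phi'''(t_0)<0$.
- It can be evaluated to $k$ bits in time polynomial in $k$ and the length of its argument.

With $\ell=\phi'(t_0)$, the *gain* of the model is $\ell\|\boldsymbol\theta\|_1$.

Since $0<\lambda_i<1$, the process has a unique stationary law. Its rate $\pi_\star=\mathbb E[x_i]$ is the almost sure long-run fraction of bins with a spike, from every initial history.

Inputs have rational parameters. An *explicit* description lists all $p$ coefficients. A *sparse* description lists the $s$ nonzero coefficients with their lags in binary, so its length can be polylogarithmic in $p$. The problem is the following: *given a description of the model, approximate $\pi_\star$ to a fixed additive accuracy.*

PSPACE and NEXP denote polynomial space and nondeterministic exponential time. Hardness refers to deterministic polynomial-time many-one reductions to promise problems. Constants $c,C$ may depend on the link and the gain bound, and $a\pm\delta$ denotes a number within $\delta$ of $a$.

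## III. Theoretical Results

### A. Gain at Most One

The first result is the usual contraction argument, extended to the critical gain.

**Theorem 1.** *Let $\phi$ be sigmoidal. For models of gain at most $1$, a randomized algorithm computes $\pi_\star\pm\varepsilon$ with probability at least $0.9$. Its running time is polynomial in $1/\varepsilon$, the input length, and $\min\{p,(s+1)^{C/\varepsilon^2}\}$.*

For fixed $\varepsilon$, this is polynomial time under either description.

### B. Gain Above One

**Theorem 2.** *Let $\phi$ be sigmoidal and $G>1$. There are constants $0<m_0<m_1<1$ such that, for each fixed $0<\varepsilon<(m_1-m_0)/16$, it is PSPACE-complete to distinguish*
$$\pi_\star=m_0\pm\varepsilon\qquad\text{from}\qquad\pi_\star=m_0+\tfrac18(m_1-m_0)\pm\varepsilon$$
*among explicitly described models of gain at most $G$.*

**Theorem 3.** *Let $\phi$ be logistic and $G>1$. Fix a rational $\beta\in(4,4G)$, and let $m_0<1/2$ solve $\operatorname{logit}(v)=\beta(v-1/2)$. For each fixed $0<\varepsilon<(1/2-m_0)/2$, it is NEXP-hard to distinguish*
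$$\pi_\star=m_0\pm\varepsilon\qquad\text{from}\qquad\pi_\star=\tfrac12\pm\varepsilon$$
*among sparsely described models of gain at most $G$ with $s\le(\log p)^{O(1)}$.*

In both theorems we call the first alternative *low* and the second *high*. The reductions map accepted inputs to low models.

***Remarks.*** The linear models of [1] satisfy $\|\boldsymbol\theta\|_1<1/2$ and so lie well inside the contraction regime. Theorem 2 implies that, unless BPP = PSPACE, no polynomial-time method predicts the rate to every fixed accuracy for all sigmoidal models of gain at most $1.01$. This covers simulation, moment closures and mean-field corrections alike. Theorem 3 shows that sparsity, which helps estimation, does not make prediction tractable.

***Proof Sketches of Theorems 2 and 3.*** We group the bins by their residue modulo a large integer. Almost all of the gain is spent on making each class bistable, in the manner of the Curie–Weiss gadgets of [10]. The remaining gain couples the classes weakly. Rare switches between levels, analyzed in the spirit of [14], then imitate a network whose weights depend only on differences of residues.

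We place a circuit on a set of residues with no short additive relations, as is done for circulant graphs in [15]. The main difficulty is that the same kernel supports reflected, partial and overlapping copies of the circuit. We classify these and arrange for them to be short-lived. Two patterns remain: a sparse circuit that repeats a computation, and a dense periodic discharge. The circuit outlasts the discharge if the computation accepts, and destroys itself otherwise.

For Theorem 3 we use palindromic kernels, whose stationary law is a Gibbs measure. A few long lags then encode a translation-invariant optimization problem of exponential size, as in Gottesman and Irani [16]. A probabilistically checkable proof in the style of [17] makes the energy gap large enough to survive the noise.

***Extensions.*** The hardness also applies to intrinsic oscillations, and it does not rely on exponentially precise parameters.

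**Corollary 1.** *The hard models of Theorem 2 can be chosen so that, for $1\le k\le1/\varepsilon$, the covariance $\operatorname{Cov}(x_i,x_{i-k})$ is $0\pm\varepsilon$ in the low case and*
$$(m_1-m_0)^2\big(\tfrac18\mathbf 1\{8\mid k\}-\tfrac1{64}\big)\pm\varepsilon$$
*in the high case. These estimates and those for $\pi_\star$ persist under all perturbations of $(\mu,\boldsymbol\theta)$ of $\ell_1$-norm at most $1/p$.*

**Corollary 2.** *In the setting of Theorem 3, no deterministic polynomial-time algorithm separates low from high models. Nor is there a system of polynomial-size certificates, checkable in polynomial time, that certifies every low model and no high model.*

## IV. Application to Common Link Functions

The threshold is $\|\boldsymbol\theta\|_1=4$ for the logistic link and $\sqrt{2\pi}$ for the probit link. The link $e^t/(100+e^t)$, used in [1] for retinal ganglion cells, is a shifted logistic and has threshold $4$.

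The gap in Theorem 3 can be large. For $\beta=10$ we have $m_0\approx0.0072$. Among sparse logistic models with $\|\boldsymbol\theta\|_1\le10.1$, it is therefore NEXP-hard to tell a neuron that fires in under 1% of the bins from one that fires in over 49%.

Bounding the spiking probability below $1/2$ does not by itself remove the difficulty. The link $0.01+0.48\operatorname{logit}^{-1}(t)$ keeps $\lambda_i$ in $[0.01,0.49]$. It is sigmoidal, so Theorems 1 and 2 apply with threshold $\|\boldsymbol\theta\|_1=25/3$.

## V. Conclusion and Future Work

We have shown that gain one is the exact worst-case boundary for predicting the stationary rate of a sigmoidal self-exciting GLM. Guarantees beyond it must use properties of the kernel other than its norm and, for the logistic link, its sparsity.

The hard kernels are specially designed, have both signs and have very long memory. Our results do not say that typical fitted kernels are hard, and they do not address short prediction horizons. Theorem 3 is restricted to the logistic link and proves hardness only. We leave open the exact complexity of the sparse problem, the case of boundedly many lags, and the case of purely excitatory kernels.

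## Appendix A: Proofs of Main Theorems

### A. Roadmap of the Proofs

We first state four lemmas. Theorem 2 uses Lemmas 1–3, and Theorem 3 uses Lemmas 2 and 4. Lemma 1 is proved in Appendix B, and the others in Appendix C.

### B. Preliminaries and Notation

A *circulant network* on $\mathbb Z_P$ consists of a bias $b$ and weights $K(d)$ with $K(0)=0$. Put $\Lambda=1+|b|+\|K\|_1$. A state is a set $S\subseteq\mathbb Z_P$ of active sites, and $S^y$ is $S$ with site $y$ flipped. Define
$$F_y(S)=b+\sum_{y'\in S}K(y-y'),\qquad u_y(S)=\begin{cases}F_y(S),&y\notin S,\\-F_y(S),&y\in S.\end{cases}$$
The *cost* of flipping $y$ is $\max\{-u_y(S),0\}$.

Let $m_S(y)$ be $m_1$ for $y\in S$ and $m_0$ otherwise. A model *realizes* a law $w$ on states within $\delta$ if, for $S\sim w$ and an independent uniform $y$,
$$\pi_\star=\mathbb E\,m_S(y)\pm\delta,\qquad\mathbb E[x_ix_{i-k}]=\mathbb E[m_S(y)m_S(y-k)]\pm\delta\quad(0<k<P).$$

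**Lemma 1.** *For sigmoidal $\phi$ and $G>1$ there are constants $0<m_0<m_1<1$ with the following property. Given a rational circulant network and $\delta\in(0,1)$, one can compute an explicit model of gain at most $G$, in time polynomial in the input length, $P$, $\Lambda$ and $1/\delta$. This model realizes within $\delta$ the stationary law of a continuous-time chain such that, for some $\tau\ge P/\delta^2$:*

- *each single flip has rate $\exp(-\tau(\mathrm{cost}\pm\delta))$;*
- *the other transitions out of any state have total rate at most $e^{-\tau/\delta}$.*

*Every model within $\ell_1$-distance $1/p$ also realizes the stationary law of such a chain.*

Call $A=\{a_v\}\subset\mathbb Z_P$ *generic* if it satisfies no nontrivial integer relation $\sum n_va_v=0$ with $\sum|n_v|\le8$. A greedy choice gives positive integers $a_v\le\mathrm{poly}(|A|)$, with any prescribed residues modulo $8$, that are generic for all $P>8\max a_v$. Two distinct points are *adjacent* if their difference lies in $A-A$. A *simplex* is a set $z+A$ or $z-A$.

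**Lemma 2.** *Let $A$ be generic with $|A|\ge3$.*

*(a) A point outside a simplex is adjacent to at most two of its points. A simplex determines $z$ and its sign.*

*(b) Suppose $|E|\ge5$, $O\ne\emptyset$, and every point of $E$ is adjacent to every point of $O$. If $|O|\le2$, then $O$ lies in some $z-A$. If $|O|\ge3$, then $E\cup O$ lies in a simplex.*

In an *inhibitory circuit*, a vertex is inhibited when one of its in-neighbors is on. A *move* turns off one inhibited vertex or turns on one uninhibited vertex.

**Lemma 3.** *For each language in PSPACE, one can compute from an input, in polynomial time, an inhibitory circuit $V$ colored by $\mathbb Z_8$ in which arcs join different colors. Each color contains 1000 anchors, which inhibit nothing. There are disjoint families of running and doomed states such that:*

*(a) A running state contains all anchors and has exactly one move, which leads to a running or doomed state.*

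*(b) From any state, some sequence of $O(|V|)$ moves leads to a running or doomed state. From a doomed state, some such sequence leads to a state of one color.*

*(c) If the input is accepted, $O(|V|)$ moves lead from $\emptyset$ to a running state that never becomes doomed. Otherwise every running state eventually becomes doomed.*

For $Y=\mathbb Z_{q_1}\times\dots\times\mathbb Z_{q_n}$, let $\mathcal G$ be the set of elements with at most one nonzero coordinate. Points differing by an element of $\mathcal G$ are *neighbors*. We will use the following fact twice.

**Path principle.** Suppose a fraction $\nu$ of $Y$ is bad, the other points carry labels, and labeled neighbors have equal labels. Then one label covers a fraction at least $1-(n+1)\nu$ of $Y$.

Indeed, changing one coordinate at a time joins two independent uniform points by a path of $n+1$ uniformly distributed points.

**Lemma 4.** *For each language in NEXP, one can compute from an input, in polynomial time: an integer $n$ at least the input length, distinct odd primes $q_1,\dots,q_n$ of polynomial size, an integer $a\ge1$, an inverse-polynomial $\delta\in(0,1)$, disjoint sets $V_0,V_1$, and a function $\Phi=\sum_{y\in Y}\Phi_y$ of Boolean variables $X_v(y)$. Here $\Phi_y$ is a combination, with bounded integer coefficients independent of $y$, of monomials*
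$$X_u(y),\qquad X_u(y)X_v(y+g)\qquad(u\in V_1,\ v\in V_0,\ g\in\mathcal G).$$
*If the input is accepted, $\max\Phi=a|Y|$. Otherwise $\max\Phi\le(a-\delta)|Y|$.*

### C. Proof of Theorem 1

The assumptions give $\phi'(t)\le\ell-c\min\{(t-t_0)^2,1\}$. Hence $|\phi(t)-\phi(t')|\le\psi(\ell|t-t'|)$ whenever $\ell|t-t'|\le1$, where $\psi(r)=r-c'r^3$. We take $c'>0$ small enough that $\psi$ is increasing and concave on $[0,1]$.

Represent the stationary process as $x_i=\mathbf 1\{U_i\le\lambda_i\}$, with $U_i$ uniform and independent of the past. Put $x^{(0)}\equiv0$ and
$$x_i^{(k+1)}=\mathbf 1\Big\{U_i\le\phi\Big(\mu+\sum_j\theta_jx^{(k)}_{i-j}\Big)\Big\}.$$
Let $d_k=\mathbb P(x_i^{(k)}\ne x_i)$. Since the gain is at most one, Jensen's inequality gives
$$d_{k+1}\le\mathbb E\,\psi\Big(\ell\sum_j|\theta_j|\mathbf 1\{x^{(k)}_{i-j}\ne x_{i-j}\}\Big)\le d_k-c'd_k^3.$$
Thus $d_k\le(2c'k)^{-1/2}$.

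Take $k=O(\varepsilon^{-2})$. Evaluating $x_0^{(k)}$ involves at most $\min\{kp+1,(s+1)^k\}$ time indices at each of $k$ levels. Averaging $O(\varepsilon^{-2})$ independent evaluations proves the claim. ∎

### D. Proof of Theorem 2

**Membership.** If $|\mu|$ exceeds a suitable constant, every $\lambda_i$ is as close to $\phi(\mu)$ as required. Otherwise $\lambda_i\in[c,1-c]$, so every history follows every other after $p$ steps with probability at least $c^p$. The chain on $\{0,1\}^p$ therefore mixes in $2^{O(p)}$ steps. Recursive squaring computes entries of this power of its transition matrix using $O(p)$ levels and polynomially many bits per level.

**Step 1: The network.** Take the circuit of Lemma 3. Choose a generic set $A'=A\cup\{d_0,\dots,d_7\}$, where $A=\{a_v:v\in V\}$, $a_v\equiv\mathrm{color}(v)$ and $d_i\equiv i\pmod 8$. Let
$$\mathcal F=\{a_u-a_v:\mathrm{color}(u)\ne\mathrm{color}(v),\ \text{no arc }v\to u\}\cup\{a_v-d_i:\mathrm{color}(v)\ne i\}.$$
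Choose a polynomially large multiple $P$ of $16$ with $P\ge32000$, $P>8\max A'$ and $P>100|\mathcal F|/\varepsilon$. Set $b=32000/P$ and
$$K(d)=\begin{cases}0,&8\mid d,\\1,&d\in\mathcal F,\\-(P+7001),&\text{otherwise.}\end{cases}$$

The color of a site is its residue modulo $8$. Say that $y'$ inhibits $y$ if $K(y-y')<0$. Inhibited sites have $F_y\le-7000$, and uninhibited sites have $F_y\ge b$. The flips of zero cost are therefore exactly the moves. By genericity, each $z+A$ carries a copy of the circuit.

In a running state of a copy, every flip other than the unique move costs at least $7000$. Indeed, an uninhibited active site is supported by 7000 anchors of other colors. A site outside $z+A'$ is inhibited by an anchor, by Lemma 2(a) applied to $A'$. The sites $z+d_i$ are inhibited too, since $d_i-a_v\notin\mathcal F$.

**Step 2: Arbitrary states.** We claim that every state has a path of $O(P)$ flips of one of two kinds:

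- a path of cost at most $1000$ to a full color class;
- a path of cost zero to a running state of a copy.

A state of at most one color grows to a full class at no cost. Doomed states of copies therefore have paths of the first kind, by Lemma 3(b).

Given any state, turn off inhibited sites until none is left. Active sites of different colors now have differences in $\mathcal F\cap(-\mathcal F)\subset A-A$, so they are adjacent with respect to $A$.

If each color has at most four active sites, delete them all at cost at most $32\cdot29<1000$. Otherwise let $E$ be the active sites of a color with $|E|\ge5$, and let $O$ be the remaining active sites. We may assume $O\ne\emptyset$. Lemma 2(b) leaves two cases.

If $E\cup O\subseteq z+A$, apply Lemma 3(b).

If $O\subseteq z-A$, choose $i$ so that $y=z-d_i$ has the color of $E$. For $y'=z-a_v\in O$, we have $y-y'=a_v-d_i\in\mathcal F$ and $y'-y\notin\mathcal F$. Thus $y$ is uninhibited and inhibits all of $O$. Turn it on and turn off $O$. One color remains, and the claim follows.

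**Step 3: A flux inequality.** Apply Lemma 1 with $\delta=c\varepsilon/P$ for a small $c$, and let $w$ be the stationary law of the chain. For a set $U$ of states, let $\mathcal J(U)$ be the stationary flux out of $U$. It equals the flux into $U$.

Every total exit rate is at most $e^{2\tau\delta}$. Balance at $S^y$ therefore gives $w(S)\le e^{\tau(\mathrm{cost}+3\delta)}w(S^y)$. Consequently, if a path of $O(P)$ flips and total cost $B$ leads from $S\notin U$ into $U$, then
$$w(S)\le e^{\tau(B+1)}\mathcal J(U).\tag{2}$$

**Step 4: Accepted inputs.** Let $U$ be the forward trajectory, in the copy $A$, of the running state in Lemma 3(c). By Step 1, $\mathcal J(U)\le e^{-6999\tau}$.

Suppose $|S|>8|\mathcal F|$. Some color then has more than $|\mathcal F|$ active sites, and these inhibit every site of another color. Remove the other colors at no cost. Remove the remaining sites at cost at most $bP/8=4000$, and go from $\emptyset$ to $U$ at no cost. By (2), $w(S)\le e^{-2998\tau}$.

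There are only $2^P$ states. Hence $|S|/P\le0.08\,\varepsilon$ with probability at least $1-e^{-\tau}$, and the model is low.

**Step 5: Rejected inputs.** For $0\le j\le P/16$, let $\Gamma_j$ be the set of one-color states with $P/8-j$ sites. In these states, turning on a site of another color costs at least $7000$, and turning off a site costs $b$. Every state of $\Gamma_{j+1}$ has a move into $\Gamma_j$. Flux balance for $\Gamma_0\cup\dots\cup\Gamma_j$ gives
$$e^{-\tau\delta}w(\Gamma_{j+1})\le e^{\tau(2\delta-b)}w(\Gamma_j)+e^{-6999\tau}.$$
By induction, $w(\Gamma_j)\le e^{-\tau j(b-4\delta)}$. Since $bP/16=2000$, the set $U=\bigcup_{j\le P/16}\Gamma_j$ has $\mathcal J(U)\le e^{-1998\tau}$.

By (2), each state outside $U$ with a path of the first kind has mass at most $e^{-997\tau}$. This includes all doomed states.

Let $S$ be running. Let $U_S$ consist of its successors up to and including the first doomed one, $S_{\rm end}$. Then $S\notin U_S$, and Step 1 gives
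$$\mathcal J(U_S)\le e^{2\tau\delta}w(S_{\rm end})+e^{-6999\tau}.$$
This bound does not depend on the length of the computation. By (2), $w(S)\le e^{-995\tau}$. States with a path of the second kind then have mass at most $e^{-993\tau}$.

Summing over all states gives $w(\Gamma_0)\ge1-\delta$. The model is high. ∎

### E. Proof of Theorem 3

We obtain errors $O(\varepsilon)$, which suffices after rescaling $\varepsilon$.

**Step 1: A circulant objective.** Take the data of Lemma 4. Add 20 anchors to each of $V_0$ and $V_1$. Multiply each linear monomial of $\Phi$ by the variable of a fixed anchor of $V_0$ at the same $y$.

Choose a generic $A=\{a_v\}$ with $a_v$ even on $V_0$ and odd on $V_1$. Let $D$ be the set of odd elements of $A-A$. Let $P$ be a power of two, so that $\mathbb Z_P\times Y$ is cyclic of order $Q=P|Y|$.

Define an even function $K=K_0+K_1$ on this group. The nonzero values of $K_0$ are:

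- $K_0(d,g)=-W$ for odd $d\notin D$ and $g\in\mathcal G$;
- $K_0(d,0)=\zeta$ for even $d\ne0$;
- for $u\in V_1$ and $v\in V_0$, $K_0(\pm(a_u-a_v),0)$ is $1$ if both are anchors and $1/4$ if exactly one is.

Each monomial $X_u(y)X_v(y+g)$ of $\Phi_y$ contributes $\zeta_1$ times its coefficient to $K_1$ at $\pm(a_u-a_v,-g)$. The objective is
$$f(S)=-5|S|+\sum_{\{t,t'\}\subseteq S}K(t-t').$$

Choose an inverse-polynomial $\zeta_1>0$ with
$$\omega:=\zeta_1a+2|D|\,\|K_1\|_1\le\varepsilon/(n+1).$$
Put $\Delta=\zeta_1\delta/4$ and $R=200+\zeta_1a-2\Delta$. Define $\zeta=O(1/P)$ by $-5P/2+\zeta\binom{P/2}{2}=R$. Take $P$ polynomially large, so that $A$ is generic, $\zeta|D|^2\le\Delta/2$, and $P\ge100(|A|+|D|)/\varepsilon$. Finally, let $W$ be $2P$ times the sum of the positive values of $K$.

**Step 2: Blocks.** Call $\mathbb Z_P\times\{y\}$ a block. Write $f=\sum_yf_y$, sharing each pair between two blocks equally. A block containing an endpoint of a pair of weight $-W$ is *violated*, and it has $f_y\le0$.

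Consider an unviolated block. If it or a neighbor has an active site of one parity, then it has at most $|D|$ active sites of the other parity. The $K_1$ terms touching it therefore total at most $\omega$ in absolute value.

Suppose the block has both parities. Its $\zeta$ terms total at most $\Delta/2$. If one parity has at most four sites, the bias and the remaining $K_0$ terms sum to at most zero. Otherwise its sites lie in a simplex, by Lemma 2(b). With $i$ and $j$ anchors of the two kinds present, that sum is at most $ij-5(i+j)$. It equals $200$ if all anchors are present and is at most $185$ otherwise. When all anchors are present, we call the block a *circuit block* and label it by its simplex.

Suppose the block has $k$ sites, all of one parity. Its internal value $-5k+\zeta\binom k2$ is at most $R$, by convexity. It is positive only if $k\ge P/2-41$. In that case we call the block *dense* and label it by its parity. No $K_1$ term touches a dense block.

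All other blocks, including the violated ones, are *bad*. Bad blocks have $f_y\le187$, and labeled blocks have $f_y\le200+2\omega$.

Labeled neighbors have equal labels. For two circuit blocks, the union of their projections to $\mathbb Z_P$ lies in one simplex by Lemma 2(b), and this simplex equals both labels by Lemma 2(a). Any other mismatch creates a violation.

**Step 3: Near-maximizers.** Let $\nu$ be the fraction of bad blocks. By the path principle, one label covers all but a fraction $(n+1)\nu$ of the blocks. If that label is a parity, or if $(n+1)\nu\ge1$, then
$$f(S)/|Y|\le R+2\omega(n+1)\nu-13\nu\le R-10\nu.\tag{3}$$

If the label is a simplex, read an assignment from its blocks and set all other variables to zero. For a label $z-A$, replace $y$ by $-y$ in doing so. The $K_1$ terms among these blocks sum to $\zeta_1\Phi$. Those joining them to any one other block total at most $\omega$. Therefore
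$$f(S)/|Y|\le200+\zeta_1\max\Phi/|Y|+\Delta/2-10\nu.\tag{4}$$

A full parity class has value $R|Y|$. For an accepted input, an optimal assignment placed in the simplex $A$ has value at least $(R+2\Delta)|Y|$. For a rejected input, the right side of (4) is at most $R-3\Delta/2$.

Now let $f(S)\ge\max f-\Delta|Y|$. Comparing with (3) and (4) shows that $\nu\le\Delta$. It also shows that the dominant label is a simplex for accepted inputs and a parity for rejected inputs. Hence $|S|/Q$ is $O(\varepsilon)$ in the first case and $1/2+O(\varepsilon)$ in the second.

**Step 4: The model.** Identify $\mathbb Z_P\times Y$ with $\mathbb Z_Q$, and extend $f$ multilinearly. Put $m_1=1-m_0$ and $L=QN$. For $x\in\{0,1\}^{\mathbb Z_L}$, let $M_t$ be its mean over the residue class $t$ modulo $Q$. Consider the law proportional to
$$\exp\Big\{\frac{N\beta}{2}\sum_t\big(M_t-\tfrac12\big)^2+N\eta\,f\Big(\frac{M-m_0}{m_1-m_0}\Big)\Big\}.\tag{5}$$
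Up to a constant, the exponent is $\mu\sum_ix_i+\sum_{i<j}\theta_{j-i}x_ix_j$ for a suitable $\mu$, where
$$\theta_j=\frac\beta N\ \text{ if }Q\mid j,\qquad\theta_j=\frac{\eta K(j\bmod Q)}{N(m_1-m_0)^2}\ \text{ otherwise.}$$

The law is rotation invariant, and the conditional law of $x_L$ given the other bits is (1) with $p=L-1$. It is therefore the stationary law of $L$ consecutive bins of this model.

Take $\eta=c\Delta/(P\Lambda^2)$ with $\Lambda=6+\|K\|_1$, and $N=\lceil\eta^{-3}\rceil$. The gain is at most $(\beta+O(\eta\Lambda))/4\le G$. There are polynomially many nonzero lags, computable by the Chinese remainder theorem, and $\log p\ge n$. Replacing $m_0$ by a rational within $1/N$ changes the exponent by $O(Q)$, which is absorbed below.

The function $v\log v+(1-v)\log(1-v)-\frac\beta2(v-\frac12)^2$ has exactly two global minima, at $m_0$ and $m_1$, and both are nondegenerate. Let $S=\{t:M_t>1/2\}$ and $e_t=|M_t-m_S(t)|$. By Stirling's formula, up to a common constant, the log-weight of a vector $M$ is at most
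$$N\eta f(S)+N\sum_t(C\eta\Lambda e_t-ce_t^2)+O(Q\log N).$$
Some vector has log-weight at least $N\eta\max f-O(Q\log N)$, and there are $(N+1)^Q$ vectors. So with probability at least $1-e^{-Q}$,
$$\eta\,(\max f-f(S))+\frac c2\sum_te_t^2\le CQ\Big(\eta^2\Lambda^2+\frac{\log N}{N}\Big).$$
On this event Step 3 applies to $S$, and the average of $e_t$ is $O(\varepsilon)$. Since $\pi_\star$ is the expected average of $M_t$, the theorem follows. ∎

### F. Proofs of Corollaries 1 and 2

In the proof of Theorem 2, $w$ concentrates either on states of density at most $0.08\,\varepsilon$ or on full classes modulo $8$. Corollary 1 follows from the second-moment and perturbation statements of Lemma 1.

Either object in Corollary 2 would give NEXP ⊆ NP by Theorem 3. This contradicts the nondeterministic time hierarchy theorem [18]. ∎

## Appendix B: Proof of Lemma 1

We first realize a chain whose rates are exponential in $u_y$. We then remove the differences in speed among flips of zero cost.

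**Proposition 1.** *There are positive constants $m_0<m_1<1$, $\kappa_0$ and $\kappa_1$ with the following property. Let $1/\xi$ be a sufficiently large integer, and take a circulant network on $\mathbb Z_Q$ with $Q,\Lambda\le1/\xi$. In time polynomial in $1/\xi$ and the input length, one can compute a model of gain at most $G$ that realizes within $\xi$ the stationary law of a chain with*
$$q(S,S^y)=\exp\{\tau(\kappa_iu_y(S)\pm\xi)\},\qquad i=\mathbf 1\{y\in S\},$$
*for some $\tau\ge\xi^{-3}$. The other transitions out of any state have total rate at most $e^{-\tau/\xi}$. Every model within $\ell_1$-distance $1/p$ has the same realization property.*

### A. Proof of Proposition 1

**Step 1: A bistable cell.** Fix a rational $\beta$ with $1<\beta\ell<G$. The function $t-\beta\phi(t)$ increases, then decreases, then increases. So for $\alpha$ in an open interval, the equation $v=\phi(\alpha+\beta v)$ has three simple roots $m_0<m_*<m_1$.

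For $v\in(0,1)$, define $z=z(v,h)$ by
$$\int_0^1\operatorname{logit}^{-1}\big(\operatorname{logit}\phi(\alpha+\beta v+h)+tz\big)\,dt=v.$$
The root is unique and smooth, and $\partial_hz<0$. It is a smooth positive multiple of $v-\phi(\alpha+\beta v+h)$. Integration shows that $\mathbb E\,e^{z(x-v)}=1$ when $x$ is Bernoulli with mean $\phi(\alpha+\beta v+h)$.

Put $V_h(v)=\int_{m_*}^vz(t,h)\,dt$. Then $V_0$ has nondegenerate local minima at $m_0,m_1$ and a nondegenerate local maximum at $m_*$.

The difference $V_0(m_1)-V_0(m_0)$ has derivative $\int_{m_0}^{m_1}\partial_hz<0$ in $\alpha$. It has opposite signs at the two ends of the interval, where two roots merge. Fix the $\alpha$ for which $V_0(m_0)=V_0(m_1)=:-I$. Bisection and Riemann sums compute $\alpha,m_0,m_1$ to inverse-polynomial accuracy in polynomial time.

With $\kappa_0=-\int_{m_0}^{m_*}\partial_hz(v,0)\,dv$ and $\kappa_1=-\int_{m_*}^{m_1}\partial_hz(v,0)\,dv$, we have
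$$V_h(m_0)=-I+\kappa_0h+O(h^2),\quad V_h(m_1)=-I-\kappa_1h+O(h^2),\quad\max_{[m_0,m_1]}V_h=O(h^2).\tag{6}$$

**Step 2: The kernel.** For a large integer constant $C_0$, set
$$\rho=\xi^3,\quad\eta=\xi^8,\quad\gamma=\xi^{10},\quad N=\xi^{-C_0},\quad\tau=N\eta,\quad T=\lceil e^{N\gamma}\rceil.$$
For $1\le d\le Q$ and $0\le k<N^2$, put
$$\theta_{d+kQ}=\frac1N\Big(1-\frac1N\Big)^k\times\begin{cases}\beta,&d=Q,\\\eta K(d)/(m_1-m_0),&d<Q.\end{cases}$$
Let $\mu=\alpha+\eta b-\eta m_0\sum_dK(d)/(m_1-m_0)$. Round the parameters with total error at most $\gamma$. The gain is at most $\beta\ell+O(\xi^7)\le G$.

Bins congruent to $y$ modulo $Q$ form *cell* $y$, and $Q$ consecutive bins form a *round*. Let $M_y$ be the average of the past bits of cell $y$ with weights $N^{-1}(1-1/N)^k$, $k\ge0$. It is updated by $M_y\leftarrow M_y+(x_i-M_y)/N$. For a bin $i$ of that cell, $\lambda_i=\phi(\alpha+\beta M_y+h_i)$, where
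$$h_i=\eta\Big(b+\sum_dK(d)\frac{M_{y-d}-m_0}{m_1-m_0}\Big)+O(\gamma).$$
The error term covers truncation, rounding and any perturbation of size $1/p\le\gamma$.

We always have $|h_i|\le h_0:=C\xi^7$. If every other cell $y'$ is within $\rho$ of $m_S(y')$, then
$$h_i=\eta F_y(S)+O(\gamma).\tag{7}$$

**Step 3: Constant fields.** Let $X^h$ be the one-cell chain with constant field $h$, where $|h|\le2h_0$. Let $\sigma_h$ be a primitive of $e^{NV_h}$. On a fixed compact subinterval of $(0,1)$, a step from $v$ changes $\sigma_h$ by
$$\frac{e^{NV_h(v)}}N\Big(\int_0^{x-v}e^{z(v,h)t}\,dt+O(1/N)\Big).$$
The integral has mean zero under field $h$, and its mean increases at a rate at least $c$ with the field. Hence $\sigma_{h-C/N}(X^h)$ is a submartingale and $\sigma_{h+C/N}(X^h)$ is a supermartingale.

By optional stopping, the probability of leaving $(v_-,v_+)$ through $v_-$, starting from $v$, is at most
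$$\exp\Big\{-N\Big(\max_{[v_-,v_+]}V_h-\max_{[v,v_+]}V_h\Big)+O(\log N)\Big\}.\tag{8}$$
It is also at least an expression of this form if $v\le v_+-1/N$. The mirror statements hold for exit through $v_+$.

Start within $\gamma$ of $m_1$, and take a union bound over the last exit from that neighborhood. Then (6) and (8) give
$$\mathbb P(X^h\text{ reaches }m_*\text{ within }T\text{ steps})\le e^{-N(I+\kappa_1h)+O(N\gamma)},\tag{9}$$
$$\mathbb P(|X^h-m_1|>\rho\text{ within }T\text{ steps})\le e^{-cN\rho^2}.\tag{10}$$
The same bounds hold at $m_0$, with $-\kappa_0$ in place of $\kappa_1$.

Drive each cell and its constant-field versions by the same uniform variables. The update is monotone in the state and the field, so the cell stays between its versions with fields $\pm h_0$. Given the past, versions belonging to different cells are independent.

**Step 4: Returns.** Let $\mathcal W_S$ be the event that $|M_y-m_S(y)|\le\gamma$ for all $y$ at the end of a round. Let $\mathcal W=\bigcup_S\mathcal W_S$.

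From any past, consider a reference law with independent cells. For $N$ rounds, a cell has field $+h_0$ if it starts at or above $m_*$, and $-h_0$ otherwise. Afterwards its field is zero.

The corresponding solution of $\dot v=\phi(\alpha+\beta v+h)-v$ is at distance at least $ch_0$ from $m_*$ at time one. Since the roots are simple, it is within $\gamma/2$ of $m_0$ or $m_1$ at time $C\log(1/\xi)$. By the Azuma and Gronwall inequalities, with probability at least $1/2$ all cells follow their solutions within $\xi^{-C}N^{-1/3}$. This is at most $\gamma/2$ when $C_0$ is large.

Thus $\mathcal W$ has reference probability at least $1/2$ at round $n_0=O(N\log(1/\xi))$. The relative entropy of the reference law with respect to the true law is $O(Qn_0h_0^2)=O(N\xi^{13}\log(1/\xi))$. The true probability is therefore at least $e^{-N\xi^{12}}$.

Repeating the attempt shows that, from any past, the number $R$ of rounds until the next visit to $\mathcal W$ satisfies
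$$\mathbb P(R>T/2)\le e^{-N^2},\qquad\mathbb E R^2\le T^2.\tag{11}$$

**Step 5: The chain.** Work with the stationary process. Let $w(S)$ be the probability that the latest visit to $\mathcal W$ was in $\mathcal W_S$. Then
$$0<\mathbb P(\mathcal W_S)\le w(S)=\mathbb E[R;\mathcal W_S]\le T\,\mathbb P(\mathcal W_S).$$
Let $j(S,S')$ be the probability of being in $\mathcal W_S$ at round zero and making the next visit in $\mathcal W_{S'}$. By stationarity, $\sum_{S'}j(S,S')=\sum_{S'}j(S',S)$. Hence $w$ is stationary for the rates
$$q(S,S')=e^{NI}j(S,S')/w(S).$$
No Markov property of the sequence of visits is needed.

**Step 6: The rates.** Start in $\mathcal W_S$, and suppose $y\in S$; the other case is symmetric. Put $h=\eta F_y(S)$. Let $\mathcal E$ be the event that the $\pm h_0$ versions of all other cells stay within $\rho$ of their levels for $T$ rounds. By (10), $\mathbb P(\mathcal E^c)\le2Qe^{-cN\rho^2}$.

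For the upper bound, suppose the next visit occurs within $T$ rounds and changes $y$. On $\mathcal E$, it changes only $y$, and by (7) the version $X^{h-C\gamma}$ reaches $m_*$. This is bounded by (9). On $\mathcal E^c$, the version $X^{-h_0}$ still reaches $m_*$. By independence, this second case has probability at most
$$\exp\{-NI+O(Nh_0)-cN\rho^2\}\le\exp\{-NI-c'\tau/\xi^2\}.$$
Together with (11), this proves both upper bounds in the proposition, because $N\gamma=\tau\xi^2$.

For the lower bound, use the version $X^{h+C\gamma}$, which dominates $M_y$ on $\mathcal E$. Require that it does the following, in order:

1. It emits $O(N\gamma)$ zeros, until it is below $m_1-\gamma-1/N$.
2. It leaves $(m_0,m_1-\gamma)$ through $m_0$.
3. It stays within $\rho$ of $m_0$ for $T$ further steps.

By (6), (8) and (10), this has probability at least $e^{-N(I+\kappa_1h)-O(N\gamma)}$, independently of $\mathcal E$.

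On both events, only $\mathcal W_S$ and $\mathcal W_{S^y}$ can be visited up to round $T$, and $\mathcal W_S$ cannot be visited after the first $O(N\gamma)$ rounds. By (11), a transition from $S$ to $S^y$ then occurs before round $T$, apart from an event of probability $e^{-N^2}$. A union bound over its starting round gives
$$T\,j(S,S^y)\ge\mathbb P(\mathcal W_S)\,e^{-N(I+\kappa_1h)-O(N\gamma)},$$
as required.

**Step 7: Moments.** Consider the stationary probability that some cell is farther than $\rho$ from its level at the latest visit. By (10), (11) and the Cauchy–Schwarz inequality, it is at most
$$T\big(2Qe^{-cN\rho^2}+e^{-N^2}\big)^{1/2}\le\xi/2.$$
Otherwise $\lambda_i=m_S(i\bmod Q)+O(\rho)$ throughout the next two rounds, whatever spikes occur. Averaging over the bins of the second round gives both moment estimates. ∎

### B. Proof of Lemma 1

**Step 1: Rings.** Put $\kappa=\kappa_0+\kappa_1$ and $\kappa_-=\min\{\kappa_0,\kappa_1\}$. For large constants $C$ and then $C'$, set
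$$r=\lceil C\Lambda/\delta\rceil,\qquad Q=Pr,\qquad J=\lceil C'\Lambda Q^2/\delta\rceil.$$
On $\mathbb Z_Q$, use bias $b-J$, weight $J$ at $\pm P$, weight $K(d\bmod P)/r$ at each $d$ not divisible by $P$, and weight zero elsewhere. Apply Proposition 1 with $1/\xi$ a sufficiently large constant multiple of $J$.

Each residue class modulo $P$ is a ring of $r$ sites. Call a state *aligned* if every ring is constant, and identify it with a subset of $\mathbb Z_P$. A flip that increases, preserves or decreases the number of disagreeing ring neighbors has $u$ equal to $-J\pm\Lambda$, $0\pm\Lambda$ or $J\pm\Lambda$, respectively.

**Step 2: Alignment.** Consider an unaligned state. If a decreasing flip is available, the fastest transition is of that kind, and it occurs next with probability at least $1/(Q+1)$. Otherwise each preserving flip occurs next with probability at least $e^{-O(\tau\Lambda)}$. Shrinking a constant arc makes a decreasing flip available in fewer than $r$ steps.

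Alignment can thus be reached in at most $Q^2$ steps, each of probability at least $e^{-O(\tau\Lambda)}$. Mean holding times of unaligned states are at most $e^{O(\tau\Lambda)}$. The mean time to alignment is therefore at most $e^{O(\tau\Lambda Q^2)}$.

Aligned states are left at rate at most $e^{-\tau\kappa_-J+O(\tau\Lambda)}$. So unaligned states have total stationary mass at most $e^{-\tau\kappa_-J/2}$.

Watch the chain only while it is aligned. The resulting trace chain has the conditioned stationary law, and it remains to estimate its rates.

**Step 3: Simple excursions.** Start from an aligned $S$. Let ring $y$ have value $i$, and put $i'=1-i$ and $u=u_y(S)$. For the moment, allow only the flips that create, lengthen, shorten or remove one arc of flipped sites in this ring. Up to factors $e^{\pm2\tau\xi}$, the arc length $k$ has upward and downward rates
$$a_0=e^{\tau\kappa_i(u-J)},\qquad a_k=e^{\tau\kappa_iu}\ \ (1\le k\le r-2),\qquad a_{r-1}=e^{\tau\kappa_i(u+J)},$$
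$$d_1=e^{\tau\kappa_{i'}(J-u)},\qquad d_k=e^{-\tau\kappa_{i'}u}\ \ (2\le k\le r-1).$$
Compare with the two extremal birth-and-death chains. The rate of excursions that reach $k=r$ is
$$\frac{a_0\,e^{O(\tau r\xi)}}{\sum_{k=0}^{r-1}\prod_{j=1}^kd_j/a_j}=\exp\big\{-\tau\big(\kappa J+\kappa r\max\{-u,0\}+O(\Lambda)\big)\big\}.\tag{12}$$

**Step 4: Interruptions.** From any length $k\ge2$, the restricted chain climbs directly to $r$ with probability at least $e^{-O(\tau\Lambda r)}$. From $k=1$, it returns to zero with probability at least $1/2$. Its mean absorption time is thus at most $e^{O(\tau\Lambda r)}$ from every length. From $k=1$ it is at most
$$d_1^{-1}\big(1+a_1e^{O(\tau\Lambda r)}\big)=e^{-\tau\kappa_{i'}J+O(\tau\Lambda r)}.$$

Every suppressed transition is an increasing flip or changes several sites. Their total rate is at most $e^{-\tau\kappa_-J+O(\tau\Lambda)}$. Multiplying this by $a_0$ and by the mean duration, interrupted excursions occur at total rate at most
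$$\exp\{-\tau(\kappa J+\kappa_-J/2)\}.$$
The same bound covers excursions that begin by changing several sites. It is negligible compared with (12).

Multiply all rates of the trace chain by $e^{\tau\kappa J}$, which preserves its stationary law. With $\tau\kappa r$ in place of $\tau$, the choices of $r$ and $J$ give the bounds of Lemma 1. ∎

## Appendix C: Proofs of Lemmas 2–4

### A. Proof of Lemma 2

(a) Suppose $y\notin z+A$ is adjacent to $z+a_f$. Then $y-z=a_f+a_u-a_v$ with no cancellation. Genericity determines the pair $\{f,u\}$, which leaves at most two choices of $f$. The case $z-A$ is symmetric. Two different representations of one simplex would give a nontrivial relation of length at most four.

(b) Let $y,y'$ be distinct and nonadjacent. A common neighbor gives a representation $y-y'=(a_u-a_v)+(a_{u'}-a_{v'})$ with no cancellation. The multisets $\{u,u'\}$ and $\{v,v'\}$ are determined, so there are at most four common neighbors. Since $|E|\ge5$, the points of $O$ are pairwise adjacent.

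Fix $y_0\in O$, and write the other points of $O$ as $y_0+a_u-a_v$. Any two of the pairs $(u,v)$ share their first or their second entry. Hence all share the first entry, or all share the second. Accordingly, $O$ lies in $(y_0+a_u)-A$ or in $(y_0-a_v)+A$. The first form is available when $|O|\le2$. When $|O|\ge3$, part (a) puts $E$ in the same simplex. ∎

### B. Proof of Lemma 3

We combine a token ring of Dijkstra's type [19] with the dual-rail encoding used in asynchronous circuits.

**Step 1: A looping program.** Attach to a polynomial-space machine a counter whose range exceeds its running time. One iteration advances the machine and the counter. Halting configurations are left unchanged, and malformed ones are treated arbitrarily. On overflow, the iteration restores the initial configuration and counter, and sets a bit *stop* if the old configuration was not accepting.

For an accepted input, stop is never set from the initial state. For a rejected input, it is set by the second overflow from every state.

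Evaluate a Boolean circuit for the iteration gate by gate, and then copy its outputs to its inputs. This gives a cyclic program with an even number $n\ge4$ of steps. Step $i$ sets register $r_i$ to a function of two other registers.

Add bits $t_1,\dots,t_n$. Step $i>1$ holds a token if $t_i\ne t_{i-1}$, and step $1$ holds one if $t_1=t_n$. Each step reads at most five bits. Create one *rule* for each assignment of those bits under which the step holds a token. If $r_i$ is wrong, it is a *data rule* and flips $r_i$. Otherwise it is a *token rule* and flips $t_i$.

With a single token, exactly one rule applies, and the rules execute the program.

**Step 2: The circuit.** The vertices are two rails $(e,0),(e,1)$ for each bit $e$, the rules, the anchors, and one further vertex $Z$. The arcs are as follows.

1. The two rails of a bit inhibit each other.
2. A rule requiring $e=a$ is inhibited by $(e,1-a)$.
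3. A rule flipping $e$ from $a$ inhibits $(e,a)$ and all rules flipping $e$ from $1-a$.
4. The token rules of a step inhibit all rules of the next step. The data rules of a step inhibit its token rules.
5. The rail $(\mathrm{stop},0)$ inhibits $Z$, and $Z$ inhibits all vertices of other colors.

Use two colors for rails, by value, and two for data rules, by direction. Use four for token rules, by direction and parity of the step. Give $Z$ the color of the rails of value $1$. Every arc joins different colors.

A *settled* state consists of the anchors and one rail of each bit. In a settled state, an applicable rule $T$ flipping $e$ from $a$ can be executed by four moves:
$$T\text{ on},\qquad(e,a)\text{ off},\qquad(e,1-a)\text{ on},\qquad T\text{ off}.$$
Call a state *doomed* if $(\mathrm{stop},0)$ is off. Call it *running* if it is not doomed and occurs in such an execution with a single token.

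**Step 3: Verification.** During such an execution, the rails inhibit every rule except possibly $T$ and the rule that applies next. The next rule is inhibited by $(e,a)$ before $T$ turns on, and by $T$ until $T$ turns off. The listed move is therefore the only one in a running state. This proves (a).

Part (c) follows from Step 1, since every settled state can be built from $\emptyset$ by moves.

From a doomed state, turn on $Z$ and turn off the other colors. From an arbitrary state, first turn off inhibited vertices until none is left. If $Z$ is on, the state is doomed. Otherwise turn on the anchors.

Any active rule now has both rails of its own bit off, and active rules on the same bit flip it in the same direction. For each bit with both rails off, turn on an uninhibited rail. All active rules become inhibited, and turning them off gives a settled state.

Finally, for $i=2,\dots,n$, execute step $i$ if it holds a token. All $t_i$ are then equal, so there is a single token. This proves (b). ∎

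### C. Proof of Lemma 4

We use the NEXP-completeness of oracle-3-satisfiability [17]. An instance is a Boolean formula $B(w,t_1,t_2,t_3)$, where $w=(z,b_1,b_2,b_3)$ and the strings $b_i$ have equal length. It asks whether some Boolean function $A$ satisfies $B(w,A(b_1),A(b_2),A(b_3))=1$ for all Boolean $w$. Pad $z$ so that $n=|w|$ is at least the input length.

Steps 1 and 2 are a version of the proof system of [17], with the vanishing certificates of [20]. We include them because all queries must lie on axis-parallel lines.

**Step 1: A line test.** Let $q\ge10nd$ be prime, and prescribe a degree bound $d_j\le d$ for each variable. For $f:\mathbb F_q^k\to\mathbb F_q$ with $k\le n$, let $\iota(f)$ be the sum over directions of the fraction of lines on which $f$ violates its degree bound.

We claim that if $\iota(f)\le(1-d/q)^k/(10(d+1))$, then $f$ differs from a polynomial obeying the bounds on a fraction at most $4\iota(f)$ of the points.

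The case $k=0$ is trivial. For the induction, slice along the last coordinate. The $d_k+1$ best slices have $\iota\le\iota(f)/(1-d/q)$. Apply the claim to them, and interpolate the resulting polynomials to a polynomial $g$. The fraction $e$ of points where $f\ne g$ satisfies
$$e\le\iota(f)+4(d+1)\iota(f)/(1-d/q)\le1/2.$$
On a line where $f$ obeys its bound, $f-g$ vanishes identically or at no more than $d$ points. The Efron–Stein inequality for $\mathbf 1\{f\ne g\}$ therefore gives $e(1-e)\le\iota(f)+e\,nd/q$. Hence $e\le4\iota(f)$.

**Step 2: A locally checkable proof.** Let $A_1,A_2,A_3$ be multilinear polynomials, with $A_i$ depending only on $b_i$. Let $\tilde B$ and $\mathrm{eq}$ be the usual arithmetizations of $B$ and of equality of strings. The instance is satisfiable exactly when the $A_i$ can be chosen so that the four polynomials
$$1-\tilde B(w,A_1,A_2,A_3),\qquad A_1(1-A_1),\qquad\mathrm{eq}(b_1,b_i)(A_1-A_i)\quad(i=2,3)$$
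vanish on $\{0,1\}^n$. Their degrees are at most some $d=\mathrm{poly}(n)$.

By polynomial division, such a polynomial vanishes on the cube exactly when it equals $\sum_jw_j(1-w_j)H_j$, with each $H_j$ of individual degree at most $d$.

A proof consists of tables of these $4n+3$ polynomials on $\mathbb F_q^n$. The test at $w$ checks the four identities at $w$, and checks the degree bounds on all axis-parallel lines through $w$. A satisfiable instance has a proof that passes everywhere.

Conversely, suppose a fraction at most $c/(n^2d)$ of the tests fail. By Step 1, the tables are close to polynomials that satisfy the four identities on at least half of the points. The identities have total degree less than $q/2$, so they hold everywhere by the Schwartz–Zippel lemma. The instance is then satisfiable.

**Step 3: Translation invariance.** By Chebyshev's bound and the pigeonhole principle, there are primes of polynomial size with
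$$10nd\le q=q_1<\dots<q_n\le(1+1/n)q.$$
The box $[0,q)^n$ occupies at least one third of $Y$.

Let each $y\in Y$ store an address $\mathrm{ad}(y)$ and one entry of each table. The check at $y$ requires that $\mathrm{ad}(y)\in Y$ and that $\mathrm{ad}(y+g)=\mathrm{ad}(y)+g$ for all $g\in\mathcal G$. If the address is in the box, it also runs the test of Step 2 at that address, using the entries stored at the neighbors of $y$. This check is one polynomial-size circuit, the same at every $y$.

A satisfiable instance passes all checks. If a fraction $\nu$ of the checks fail, the path principle shows that a fraction at least $1-(n+1)\nu$ of the points pass with a common value of $\mathrm{ad}(y)-y$. This gives a proof failing a fraction at most $3(n+1)\nu$ of its tests. For an unsatisfiable instance, $\nu$ is therefore at least an inverse-polynomial $\delta$.

**Step 4: The objective.** Let $V_0$ index the stored bits and the gate values of the checking circuit. Consistency of the gates and acceptance of the output are $a$ conditions per point, each on at most three variables. Write each condition as a disjoint union of conjunctions, and let $V_1$ index these conjunctions. Put
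$$\Phi_y=\sum_{u\in V_1}X_u(y)\big(1-\#\{\text{literals of }u\text{ violated at }y\}\big).$$
This has the required form. Maximizing over the variables in $V_1$ gives the number of satisfied conditions, and every failed check violates at least one condition. ∎
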